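# Differential Transcendence of Stable Densities and Kingman Processes for Power Law Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-dimensional BFRY priors were introduced because the natural i.i.d. approximation of a power law random measure, its Kingman process, appears to have no explicit jump density. We prove a strong form of this obstruction. A stable density of irrational index, or of index one with nonzero skewness, satisfies no algebraic differential equation, linear or nonlinear. The same holds for every Kingman jump density of a completely random measure whose Lévy density near the origin is $s^{-1-\alpha}\ell(s)$, with $\alpha$ irrational and $\ell$ analytic and positive at zero. This class contains the stable, generalized gamma and stable-beta processes of irrational index. Under regular variation alone, no equation holds on a right neighbourhood of the origin, except for countably many values of the mass parameter. For rational indices we give a sharp lower bound on the order of an equation, again with countably many exceptions. Finally, the positive stable density, as a function of index and argument, is not a finite composition of arithmetic operations and analytic functions of one variable.

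## 1 Introduction

Much of the practical success of the Dirichlet process rests on its finite-dimensional version, which normalizes $K$ i.i.d. gamma variables. These are the masses that a gamma process gives to $K$ cells of equal base measure. The construction applies to any homogeneous completely random measure (CRM) [2], and Lee, James and Choi [1] call the result a *Kingman process*. They call an i.i.d. approximation *ideal* when its jumps are easy to simulate and have a closed form density. They regard the Kingman processes of the stable process (SP), generalized gamma process (GGP) and stable-beta process (SBP) as not ideal, and design BFRY processes to replace them. Later constructions [3, 4] also avoid Kingman processes.

This premise is left informal in [1]. It rests on the familiar assertion that stable densities generally have no tractable form. There are hypergeometric formulas when the index $\alpha$ is rational, and series and integral representations in general [5, 6, 7]. New subordinators with explicit densities have also been found [8]. Since $\alpha$ is learned from data, a useful formula must cover irrational values. One would like to know whether such a formula has been overlooked, and whether a different Lévy measure with the same power law would admit one.

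We study these questions for *differentially algebraic* functions, those satisfying some polynomial relation with their derivatives. This class contains every finite formula built from elementary, Bessel, hypergeometric, elliptic and Painlevé functions by arithmetic, composition, inversion and indefinite integration. Hölder [9] proved that the gamma function lies outside it.

We determine exactly which stable densities lie outside it: those of irrational index, and the skewed ones of index one, such as Landau's density (Theorem 2). For irrational $\alpha$, we transfer this to every Kingman process whose Lévy density is $s^{-1-\alpha}$ times a function analytic and positive at zero (Theorem 3). Theorem 4 treats all regularly varying Lévy measures, for equations valid near the origin and apart from countably many masses. Theorem 5 shows that admitting arbitrary analytic functions of one variable, the gamma function included, gives no formula for the stable density jointly in its index and argument. We know of no earlier proof of these transcendence statements.

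The main proof borrows the exponential torus and the Stokes phenomenon from Ramis's theory of linear differential equations [11, Chapter 8]. No differential equation is available here, so we construct the torus action from growth estimates. We then show that it generates a Lie algebra too large for any equation to exist. For rational indices we apply Katz's computation of hypergeometric Galois groups [12]. Theorem 5 combines an idea of Ostrowski [13] with a criterion of Hardouin and Singer [14]. Analyticity of transition densities in time, which enters Theorems 3 and 4, was studied in [15].

## 2 Background

### 2.1 Completely random measures and Kingman processes

Let $\mu$ be a CRM with Lévy measure $\theta\rho$ and a diffuse base probability measure. Write $p_t$ for the density determined by

$$\int_0^\infty e^{-\lambda s}p_t(s)\,ds=\exp\Big\{-t\int_0^\infty(1-e^{-\lambda s})\rho(ds)\Big\}.$$

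The $K$-dimensional Kingman process has i.i.d. jumps with density $p_{\theta/K}$. The case $K=1$ is the total mass of $\mu$. For SP, GGP and SBP, near the origin,

$$\rho(ds)=s^{-1-\alpha}\ell(s)\,ds,\qquad 0<\alpha<1, \tag{1}$$

where $\ell$ is a positive multiple of $1$, $e^{-\tau s}$ and $(1-s)^{c+\alpha-1}$ respectively. We write $f_\alpha$ for the density with Laplace transform $e^{-\lambda^\alpha}$.

### 2.2 Differentially algebraic functions

An *algebraic differential equation* (ADE) of order at most $r$ is an identity $P(s,f,f',\dots,f^{(r)})=0$, where $P$ is a nonzero complex polynomial. A smooth function is *differentially algebraic* on an interval if it satisfies an ADE there, and *differentially transcendental* otherwise. Analytic differentially algebraic functions are closed under the operations listed in the introduction; see [10, 13]. Set

$$N(\alpha)=\begin{cases}\max(m,n)-1,&\alpha=m/n\text{ in lowest terms},\\ \infty,&\alpha\text{ irrational}.\end{cases}$$

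### 2.3 Stable densities

For $0<a<1$ define

$$F(z)=\int_0^\infty e^{-u+zu^a}du=\sum_{n\ge0}\frac{\Gamma(na+1)}{n!}z^n,\qquad E(x)=F(e^{(1-a)x}),$$

and put $b=(1-a)a^{a/(1-a)}$ and $L=2\pi/(1-a)$. The entire function $E$ has period $iL$. For $a=1$ define

$$E(x)=\int_0^\infty e^{xu-u\log u}du,\qquad b=1/e,$$

with the convention $L\mathbb Z=\{0\}$. In both cases $\|\varphi\|$ denotes the distance from $\varphi$ to $L\mathbb Z$.

We use two classical formulas [5, Chapter 2]. Let $f$ be a stable density, positive on an interval. After shrinking the interval and making an affine change of variable, we have for $\alpha\ne1$

$$\pi sf(s)=\sum_{n\ge1}(-1)^{n-1}\frac{\Gamma(na+1)}{n!}\sin(\pi n\gamma)\,y^n,\qquad s>0. \tag{2}$$

Here $0<\gamma<1$, and $(a,y)$ is $(\alpha,s^{-\alpha})$ if $\alpha<1$ and $(1/\alpha,s)$ if $\alpha>1$. The density $f_\alpha$ has $\gamma=\alpha$. If $\alpha=1$ and the law is not Cauchy, we take $a=1$ and have, for some $0<\beta\le1$,

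$$\pi f(s)=\int_0^\infty e^{-su-\beta u\log u}\sin\big((1+\beta)\pi u/2\big)\,du. \tag{3}$$

In (2) put $y=e^{(1-a)x}$ and $\eta=\pi(1-\gamma)/(1-a)$. In (3) put $x=\log\beta-s/\beta$ and $\eta=\pi(1+\beta)/(2\beta)$. Each right side becomes a nonzero constant multiple of

$$E(x+i\eta)-E(x-i\eta),\qquad 2\eta\notin L\mathbb Z. \tag{4}$$

The value $\eta=\pi$ corresponds to $f_a$ or to Landau's density. Their left tail asymptotics [5, Section 2.5] give

$$\log|E(\sigma+i\pi)-E(\sigma-i\pi)|\sim-be^\sigma,\qquad\sigma\to+\infty. \tag{5}$$

Translates $E(x+i\tau)$ with real $\tau$ distinct modulo $L\mathbb Z$ are linearly independent. For $a<1$ this follows from Vandermonde's determinant, since no Taylor coefficient of $F$ vanishes. For $a=1$ it follows from uniqueness of Laplace transforms.

### 2.4 Indicator functions

Let $\mathcal E$ be the ring of functions $u$, each holomorphic in some right half-plane, such that in every horizontal strip $|u(x)|\le\exp(Ce^{\operatorname{Re}x})$ for large $\operatorname{Re}x$. The constant may depend on the strip. Functions that agree far to the right are identified. Define

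$$h_u(\varphi)=\limsup_{\sigma\to+\infty}e^{-\sigma}\log|u(\sigma+i\varphi)|.$$

This is the usual indicator in the variable $w=e^x$. A *sinusoid* is a function $\varphi\mapsto\operatorname{Re}(ce^{i\varphi})$.

**Theorem 1.** *(Phragmén–Lindelöf principles [16])*

*(i) Let $u\in\mathcal E$. Suppose a sinusoid $H$ majorizes $h_u$ at both ends of an interval of length less than $\pi$. Then for each $\epsilon>0$ and all large $\sigma$, $|u(\sigma+i\varphi)|\le\exp\{(H(\varphi)+\epsilon)e^\sigma\}$ uniformly on that interval.*

*(ii) A function holomorphic and $O(e^{-\epsilon|w|})$ in a closed half-plane, for some $\epsilon>0$, vanishes identically.*

Write $\partial=d/dx$. By (i) and Cauchy's estimate, a sinusoid that majorizes $h_u$ on an open interval also majorizes $h_{\partial u}$ there.

Let $\mathcal S=\{u\in\mathcal E:h_u\le0\text{ everywhere}\}$. This ring contains $x$ and every $e^{cx}$. It is preserved by $\partial$ and by imaginary translations.

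## 3 Main Contributions

### 3.1 A motivating example

For irrational $\alpha$, continuing (2) around the origin produces infinitely many linearly independent branches. Hence $f_\alpha$ satisfies no linear equation with polynomial coefficients. This does not exclude a closed form, because the elementary function $\exp(-s^{-\alpha})$ has the same property.

For a better test, consider $g=e^x+e^{\sqrt2x}$. The polynomial ring $\mathbb C[x,e^x,e^{\sqrt2x}]$ has two derivations commuting with $\partial$, each of which fixes one exponential and annihilates the other two generators. They send $g$ to linearly independent functions. By the next lemma, this excludes every first order ADE.

**Lemma 1.** *Let $\mathbb C\subset S\subset R\subset\mathcal E$ be rings with $\partial R\subset R$, and let $g\in R$. Suppose $g,\dots,\partial^rg$ are algebraically dependent over $S$. As $X$ ranges over the derivations of $R$ that vanish on $S$ and commute with $\partial$, the functions $Xg$ span a complex vector space of dimension at most $r$.*

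*Proof.* Choose a relation $P(g,\dots,\partial^rg)=0$ of least total degree. The partial derivatives $P_j$ of $P$, evaluated at $(g,\dots,\partial^rg)$, are not all zero. Applying derivations $X_0,\dots,X_r$ gives $\sum_jP_j\,\partial^j(X_ig)=0$ for each $i$. The Wronskian of the holomorphic functions $X_ig$ therefore vanishes, so they are linearly dependent. $\square$

For stable densities we will make this space infinite-dimensional.

### 3.2 Differential transcendence of stable densities

**Theorem 2.** *Let $f$ be a stable density of index $\alpha\in(0,2]$ and any skewness, and let $I$ be an open interval on which $f>0$.*

*(i) If $\alpha$ is irrational, or if $\alpha=1$ and the law is not Cauchy, then $f$ is differentially transcendental on $I$.*

*(ii) In all other cases $f$ is differentially algebraic, and every ADE for $f$ on $I$ has order at least $N(\alpha)$. The densities $f_\alpha$ attain this bound.*

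*(iii) The functions $f_\alpha^{(j)}$, for irrational $\alpha\in(0,1)$ and $j\ge0$, are algebraically independent over the field of germs meromorphic at $s=0$.*

Part (ii) is proved in the supplementary material. Parts (i) and (iii) need three lemmas. Put $e_k(x)=E(x-2\pi ik)$ and $v=e_0-e_1$.

**Lemma 2.** *We have $E\in\mathcal E$, and*

$$h_E(\varphi)\le b\cos\big(\min(\|\varphi\|,\pi/2)\big)\quad(\varphi\in\mathbb R),\qquad h_v(\varphi)\le b\cos\varphi\quad(0\le\varphi\le2\pi).$$

*Proof.* We have $|E(\sigma+i\varphi)|\le E(\sigma)$, and Laplace's method gives $\log E(\sigma)\sim be^\sigma$. Thus $E\in\mathcal E$ and $h_E,h_v\le b$.

Next, $E$ is bounded on each horizontal line with $\|\varphi\|>\pi/2$. For $a<1$, symmetry reduces this to bounding $F(z)$ on a ray with $(1-a)\pi/2<\arg z\le\pi$. Rotate the integral to $\arg u=\omega<\pi/2$, with $\omega$ so close to $\pi/2$ that $\operatorname{Re}(zu^a)\le0$. Then $|F(z)|\le1/\cos\omega$.

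For $a=1$, assume by symmetry that $\varphi>\pi/2$. At $u=re^{i\omega}$ the exponent has real part

$$r\{(\sigma-\log r)\cos\omega-(\varphi-\omega)\sin\omega\}.$$

We may therefore rotate to $\omega=\pi/2$, which gives $|E|\le1/(\varphi-\pi/2)$.

Apply Theorem 1(i) on $[0,\pi/2+\epsilon]$, with end values $b$ and $0$, and let $\epsilon\to0$. With symmetry and periodicity, this proves the first bound.

By (5), $h_v(\pi)=-b$. Theorem 1(i) on $[\epsilon,\pi]$ gives

$$h_v(\varphi)\le b\cos\varphi+b\tan(\epsilon/2)\sin\varphi.$$

Let $\epsilon\to0$, and argue in the same way on $[\pi,2\pi-\epsilon]$. $\square$

For $\chi\in\mathbb R$ and $c\in\mathbb C$, let $A_c(\chi)$ consist of those $u\in\mathcal E$ for which

$$h_u(\varphi)\le\operatorname{Re}(ce^{i\varphi})\quad\text{on a neighbourhood of }[\chi-\pi/2,\chi+\pi/2].$$

These vector spaces satisfy $A_cA_{c'}\subset A_{c+c'}$, $\partial A_c\subset A_c$ and $\mathcal S\subset A_0$. For real $\tau$,

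$$u\in A_c(\chi+\tau)\iff u(\cdot+i\tau)\in A_{ce^{i\tau}}(\chi). \tag{6}$$

**Lemma 3.** *The sum $\sum_cA_c(\chi)$ is direct. Consequently the rule $Du=cu$ for $u\in A_c(\chi)$ defines a derivation $D$ of this sum, which vanishes on $\mathcal S$ and commutes with $\partial$.*

*Proof.* Suppose $\sum_cu_c=0$ is a finite sum with nonzero terms $u_c\in A_c$. Their indicator bounds hold on a common open interval $J$ of length greater than $\pi$. Choose $\varphi_0$ with $[\varphi_0,\varphi_0+\pi]\subset J$ such that the numbers $\operatorname{Re}(ce^{i\varphi_0})$ are distinct. Let $c$ give the largest, and put $G=u_c\exp(-ce^x)$.

Then $h_G\le0$ on $J$, and the relation gives $h_G(\varphi_0)<0$. Apply Theorem 1(i) on $[\varphi_0,\varphi_0+2\pi/3]$ and then on $[\varphi_0+\pi/2,\varphi_0+\pi+\epsilon]$. Each time use a sinusoid that is negative at the left end and zero at the right end. It follows that $G$ decays exponentially in $|w|$, uniformly for $\varphi_0\le\arg w\le\varphi_0+\pi$. Theorem 1(ii) gives $G=0$, a contradiction. $\square$

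Call $\chi$ *generic* if $2\chi\notin\pi\mathbb Z+L\mathbb Z$.

**Lemma 4.** *There is a constant $B$, depending only on $a$, such that for every generic $\chi$:*

*(i) $e_0\in\bigoplus_cA_c(\chi)$, and each of its components is a linear combination of the $e_k$ with $|k|\le B$;*

*(ii) if $\|\chi\|>\pi$, then $e_0\in A_0(\chi)$;*

*(iii) if $\chi<\pi$ is close enough to $\pi$, then $e_0-e_1\in A_b(\chi)$ and $e_1\in A_0(\chi)$.*

*Proof.* Part (ii) follows from Lemma 2. By periodicity and complex conjugation, it remains to consider $0<\chi<\pi$. For $a=1$, Lemma 2 gives $h_v\le b\cos\varphi$ on $[-\pi/2,2\pi]$, and also $e_1\in A_0(\chi)$. This proves all the claims.

Let $a<1$ and put $\delta=L-2\pi>0$, so that $e_k(x)=E(x+ik\delta)$. Let $m$ be the least positive integer with $2\chi+m\delta>\pi$. If $m\ge2$, genericity gives $2\chi+(m-1)\delta<\pi$. In every case $\chi+(m-1)\delta<\pi$. We claim that

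$$e_0-e_m\in A_b(\chi). \tag{7}$$

Fix a small $\epsilon>0$. For $\chi-\pi/2-\epsilon<\varphi\le\pi/2$, we have $|\varphi|\le\pi/2$ and

$$|\varphi|\le\varphi+m\delta<L-\pi/2.$$

Thus $\|\varphi+m\delta\|\ge|\varphi|$. By Lemma 2, both $e_0$ and $e_m$ have indicator at most $b\cos\varphi$ there.

For $\pi/2\le\varphi<\chi+\pi/2+\epsilon$, write

$$e_0(x)-e_m(x)=\sum_{j=0}^{m-1}v(x+ij\delta).$$

Lemma 2 bounds the indicator of the first term by $b\cos\varphi$. For $j\ge1$ we have $\varphi\le\varphi+j\delta\le2\pi-\varphi$, so the indicator of the $j$th term is at most $b\cos(\varphi+j\delta)\le b\cos\varphi$. This proves (7).

By (6), decomposing $e_m$ at $\chi$ amounts to decomposing $e_0$ at $\chi+m\delta$. This direction is generic and less than $\pi+\delta=L-\pi$. If it exceeds $\pi$, then (ii) applies. Otherwise repeat the step. The procedure stops at an index at most $1+\pi/\delta$, which proves (i). If $\chi>\pi-\delta$, it stops after one step with $m=1$, which proves (iii). $\square$

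*Proof of Theorem 2(i) and (iii).* Let $a$ be irrational or equal to one, and put $g(x)=E(x)-E(x-i\tau)$ with real $\tau\notin L\mathbb Z$. We show that

$$g,\partial g,\partial^2g,\dots\ \text{ are algebraically independent over }\mathcal S. \tag{8}$$

*Step 1: a Lie algebra of band matrices.* Put $\tilde e_k(x)=e_k(x-i\tau)$. Our assumption on $a$ makes the $e_k$ linearly independent. Either $g=e_0-e_m$ for some $m\ne0$, or the $e_k$ and $\tilde e_k$ are jointly linearly independent.

Let $R$ be the ring generated over $\mathcal S$ by all $e_k$, $\tilde e_k$ and their derivatives. The shift $Tu(x)=u(x-2\pi i)$ is an automorphism of $R$ that commutes with $\partial$ and preserves $\mathcal S$.

Let $\mathfrak g$ consist of the derivations $X$ of $R$ that vanish on $\mathcal S$, commute with $\partial$, preserve the linear span of the $\tilde e_k$, and satisfy

$$Xe_k=\sum_{|j|\le B_X}X_j(k)\,e_{k+j}\qquad(k\in\mathbb Z)$$

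for some finite $B_X$ and complex numbers $X_j(k)$. This is a Lie algebra, invariant under conjugation by $T$. Define the *width* of $X$ as the largest $j$ with $X_j\not\equiv0$, or $-\infty$ if there is none.

Choose $\chi$ as in Lemma 4(iii), with both $\chi$ and $\chi-\tau$ generic. By Lemma 4(i) and (6), the derivation $D$ of Lemma 3 restricts to an element of $\mathfrak g$. Moreover,

$$De_0=b(e_0-e_1),\qquad De_k=0\ \text{ whenever }\|\chi-2\pi k\|>\pi. \tag{9}$$

Every infinite arithmetic progression of integers contains such a $k$. This is clear for $a=1$. For $a<1$ it holds because $2\pi/L=1-a$ is irrational and $L>2\pi$.

*Step 2: the widths are unbounded.* By (9), $D$ has some width $d\ge1$. Suppose $X\in\mathfrak g$ has the largest possible width $r$, so that $r\ge1$. Put $\xi=X_r$ and $\zeta=D_d$. For every $l$, the coefficient of $e_{k+r+d}$ in $[T^{-l}XT^l,D]e_k$ must vanish. This says

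$$\zeta(k)\,\xi(j+d)=\xi(j)\,\zeta(k+r)\qquad\text{for all }j,k\in\mathbb Z.$$

Choose $j$ with $\xi(j)\ne0$. Then $\zeta(k+r)=\kappa\zeta(k)$ for all $k$, with a constant $\kappa$. Since $\zeta\not\equiv0$, we have $\kappa\ne0$. Thus $\zeta$ is nonzero along a whole arithmetic progression, contradicting Step 1.

*Step 3: an equation would bound the widths.* Suppose (8) fails. By Lemma 1, $\mathfrak gg$ is finite-dimensional. Hence there is $M\ge0$ such that no $Xg$, $X\in\mathfrak g$, involves an $e_j$ with $j>M$. Conjugating by $T^k$ shows that no $XT^kg$ involves an $e_j$ with $j>k+M$.

If the two families are independent, the $e$-component of $XT^kg$ is $Xe_k$, so every width is at most $M$.

If $g=e_0-e_m$, then $Xe_k-Xe_{k-|m|}$ involves only indices at most $k+M$. Telescope down to $Xe_{k-l|m|}$ with $l|m|\ge B_X$. This again shows that every width is at most $M$. Both cases contradict Step 2, which proves (8).

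*Step 4: return to $s$.* Take $\tau=2\eta$ and translate by $i\eta$. Then (8) holds for the function (4). Under the substitutions of Section 2.3, $s$ belongs to $\mathcal S$, and $d/ds$ is a unit of $\mathcal S$ times $\partial$. By analytic continuation, an ADE for $f$ would contradict (8). This proves (i).

For $f_\alpha$ the substitution is $s=e^{-(1-\alpha)x/\alpha}$. Every germ meromorphic at $s=0$ therefore belongs to $\mathcal S$. So does $f_\beta$ for $\beta<\alpha$, because on all branches and for small $|s|$, (2) gives

$$|sf_\beta(s)|\le\exp\big(C|s|^{-\beta/(1-\beta)}\big)=\exp\big(o(e^{\operatorname{Re}x})\big).$$

Applying (8) to finitely many irrational indices in increasing order proves (iii). $\square$

### 3.3 Kingman processes for SP, GGP and SBP

Changing the Lévy density by an analytic factor cannot remove the obstruction, even for a single $K$.

**Theorem 3.** *Suppose (1) holds near the origin, with $\alpha$ irrational, $\ell$ analytic at zero and $\ell(0)>0$. There is $\epsilon_0>0$ such that, for every $t>0$, $p_t$ is differentially transcendental on every open subinterval of $(0,\epsilon_0)$.*

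*Proof.* We first express $p_t$ through a holomorphic function of two variables. Write $\rho=\ell(0)s^{-1-\alpha}ds+\nu$. Then $\nu$ is a finite signed measure, with total mass $\kappa$, say. Put $c=\ell(0)\Gamma(1-\alpha)/\alpha$, and let $q_t$ be the stable density with Laplace transform $e^{-ct\lambda^\alpha}$. Comparing Laplace transforms gives

$$e^{\kappa t}p_t=\sum_{m\ge0}\frac{t^m}{m!}\,\nu^{*m}*q_t. \tag{10}$$

For small $\epsilon$, the density of $\nu$ on $(0,\epsilon)$ is $s^{-\alpha}k(s)$, with $k$ holomorphic and bounded on $|s|<\epsilon$. For $m\ge1$, the density of $\nu^{*m}$ there is $s^{m(1-\alpha)-1}k_m(s)$, where $k_m(s)$ is the integral of $\prod_iu_i^{-\alpha}k(su_i)$ over the unit simplex. Dirichlet's integral gives $|k_m|\le C^m$. The Taylor coefficients of $k_m$ thus satisfy $|k_{m,j}|\le C^m\epsilon^{-j}$.

Define the Wright function by the Hankel integral

$$W_\beta(z)=\frac1{2\pi i}\int e^{\lambda-z\lambda^\alpha}\lambda^{-\beta}d\lambda.$$

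Laplace inversion gives $sq_t(s)=W_0(cts^{-\alpha})$ and, for $\beta>0$,

$$\int_0^su^{\beta-1}q_t(s-u)\,du=\Gamma(\beta)s^{\beta-1}W_\beta(cts^{-\alpha}).$$

Take the contour along the negative axis and the circle of radius $\beta+1$. For $z$ in a compact set, $|z\lambda^\alpha|\le|\lambda|/2+C'$. Together with $\Gamma(\beta+1)\le(\beta+1)^\beta$, this yields $|\Gamma(\beta)W_\beta(z)|\le C''e^{2\beta}$ for $\beta\ge1-\alpha$. With $\beta_{m,j}=m(1-\alpha)+j$, the series

$$G(z,s)=W_0(cz)+\sum_{m\ge1}\sum_{j\ge0}\frac{z^m}{m!}\,k_{m,j}\,\Gamma(\beta_{m,j})W_{\beta_{m,j}}(cz)\,s^{m+j}$$

therefore converges locally uniformly for $z\in\mathbb C$ and $|s|<\epsilon_0:=\epsilon e^{-2}$. By (10),

$$u(s):=e^{\kappa t}sp_t(s)=G(ts^{-\alpha},s),\qquad G(z,0)=W_0(cz).$$

Suppose $p_t$ satisfies an ADE on a subinterval of $(0,\epsilon_0)$. With $\vartheta=s\,d/ds$, we can write it as $P(s,u,\vartheta u,\dots,\vartheta^ru)=0$, where $P$ is not divisible by $s$. Put

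$$\Theta=s\partial_s-\alpha z\partial_z,\qquad Q=P(s,G,\Theta G,\dots,\Theta^rG).$$

Then $Q(ts^{-\alpha},s)=0$. Continuing $n$ times around $s=0$ gives $Q(ts^{-\alpha}e^{-2\pi in\alpha},s)=0$ for every integer $n$. Since $\alpha$ is irrational, the entire function $Q(\cdot,s)$ has infinitely many zeros on a circle. Hence $Q\equiv0$.

Now set $s=0$. The nonzero polynomial $P(0,\cdot)$ vanishes on the functions $(-\alpha z\partial_z)^jW_0(cz)$. Substituting $z=ts^{-\alpha}$ gives an ADE for $q_t$, contrary to Theorem 2(i). $\square$

**Corollary 1.** *For SP, GGP and SBP with irrational $\alpha$, the Kingman jump density is differentially transcendental for every $K\ge1$ and all values of the other parameters.*

*Proof.* Apply Theorem 3 with $t=\theta/K$. $\square$

### 3.4 General power laws

We next drop analyticity of the Lévy measure. The argument applies equally to two-sided processes.

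**Theorem 4.** *Let $p_t$ be the transition density of a real Lévy process with characteristic function $e^{-t\Psi}$. Suppose*

$$\Psi(\xi)\sim c\,\xi^\alpha\ell(\xi)\qquad(\xi\to+\infty), \tag{11}$$

*where $0<\alpha\le2$, $\operatorname{Re}c>0$, and $\ell>0$ is slowly varying. Fix integers $0\le r<N(\alpha)$ and $d\ge1$, and $\epsilon>0$. Let $Z$ be the set of $t>0$ for which $p_t$ satisfies, on $(-\epsilon,\epsilon)$, an ADE of order at most $r$ and total degree at most $d$. Then $Z\cap(0,T]$ is finite for every $T$.*

*Consequently, for all but countably many $t$, the density $p_t$ satisfies no ADE of order less than $N(\alpha)$ on any neighbourhood of zero.*

*Proof.* As $t\to0$, choose $b_t\to0$ with $tb_t^{-\alpha}\ell(1/b_t)\to1$. Then $t\Psi(\xi/b_t)\to c\xi^\alpha$ for $\xi>0$. Potter's bounds [17] give

$$t\operatorname{Re}\Psi(\xi/b_t)\ge c'|\xi|^{\alpha/2}\qquad(|\xi|\ge1,\ t\text{ small}),$$

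with $c'>0$. By Fourier inversion, $b_tp_t(b_t\,\cdot)$ converges uniformly, with all derivatives, to a stable density $f$ of index $\alpha$.

Suppose $Z$ contains a sequence tending to zero. Rescaling preserves order and degree. Normalize the coefficient vectors of the rescaled equations to have length one, and pass to a convergent subsequence. The limit is an ADE of order at most $r$ for $f$ on $\mathbb R$, contrary to Theorem 2. Thus $Z$ is bounded away from zero.

List the monomials of degree at most $d$ in $(s,p_t,\dots,p_t^{(r)})$ as $M_1,\dots,M_n$. Then $Z$ is the zero set of the Gram determinant

$$\Delta(t)=\det\Big(\int_{-\epsilon}^{\epsilon}M_iM_j\,ds\Big)_{i,j}.$$

By (11), $|\operatorname{Im}\Psi|\le C(1+\operatorname{Re}\Psi)$, and $\operatorname{Re}\Psi(\xi)\ge|\xi|^{\alpha/2}$ for large $|\xi|$. The Fourier integrals for $p_t^{(j)}(s)$ therefore converge, uniformly in $s$, locally uniformly for $t$ in a sector around $(0,\infty)$. So $\Delta$ is analytic. It is nonzero for small $t$, and hence its zeros are isolated.

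The last assertion follows by taking the union over $r$, $d$ and rational $\epsilon$. $\square$

**Corollary 2.** *Suppose $\rho((s,\infty))$ is regularly varying at zero with index $-\alpha$, where $0<\alpha<1$. For all $\theta$ outside a countable set, no Kingman density $p_{\theta/K}$, $K\ge1$, satisfies an ADE of order less than $N(\alpha)$ on an interval $(0,\epsilon)$.*

*Proof.* As $\xi\to\infty$, the image of $\rho/\rho((1/\xi,\infty))$ under $s\mapsto\xi s$ converges vaguely to $\alpha u^{-1-\alpha}du$. Karamata's theorem controls its first moment near zero, and regular variation controls its tail. Integrating $1-e^{iu}$ gives

$$\Psi(\xi)\sim\Gamma(1-\alpha)e^{-i\pi\alpha/2}\rho((1/\xi,\infty)),$$

which is (11). Since $p_t$ vanishes on the negative axis, multiplying an ADE on $(0,\epsilon)$ by $p_t$ makes it valid on $(-\epsilon,\epsilon)$. Now exclude the integer multiples of the exceptional times in Theorem 4. $\square$

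By Theorem 2(ii), the bound $N(\alpha)$ cannot be raised for any rational $\alpha\in(0,1)$.

### 3.5 Formulas that allow the index to be learned

Optimizing $\alpha$, as in [1], calls for a formula in both $\alpha$ and $s$. Such a formula may contain functions that are not differentially algebraic, as the BFRY density contains $\Gamma(1-\alpha)$. No additional analytic functions of one variable suffice for the stable density.

**Theorem 5.** *On no open subset of $(0,1)\times(0,\infty)$ is $(\alpha,s)\mapsto f_\alpha(s)$ a finite composition of sums, products and analytic functions of one variable.*

*Proof.* By (2), $sf_\alpha(s)=W(\alpha,s^{-\alpha})$, where

$$W(\alpha,z)=\sum_{n\ge1}c_n(\alpha)z^n,\qquad c_n(\alpha)=\frac{(-1)^n}{n!\,\Gamma(-n\alpha)}.$$

The function $W$ is holomorphic for $0<\operatorname{Re}\alpha<1$ and $z\in\mathbb C$. A representation of $f_\alpha(s)$ would give one of $W$.

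We use Ostrowski's counting argument [13]. By the chain rule, the $(n+1)(n+2)/2$ functions $y_{kj}=\partial_\alpha^k(z\partial_z)^jW$ with $k+j\le n$ would lie in a field generated by $O(n)$ functions. For large $n$ they would satisfy a polynomial relation $P=0$ with constant coefficients.

Choose $P$ of least total degree. The power series $\partial P/\partial y_{kj}$, evaluated at $W$, are not all zero. Let $m$ be their least order in $z$, and let $u_{kj}(\alpha)$ be their coefficients of $z^m$. For $n>m$, expand $P$ around the truncation $\sum_{i<n}c_iz^i$. Terms nonlinear in the remainder are $O(z^{2n})$, so the coefficient of $z^{n+m}$ gives

$$\sum_k\Big(\sum_ju_{kj}\,n^j\Big)c_n^{(k)}=U_n.$$

Here $U_n$ and the $u_{kj}$ are polynomials in $c_1,\dots,c_{n-1}$ and their derivatives. For large $n$ the operator on the left is nonzero. Thus $\Gamma(x),\dots,\Gamma(nx)$ and their derivatives are algebraically dependent.

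We apply the following criterion [14, Section 3]. Suppose nonzero meromorphic functions $g_i$ satisfy $g_i(x+1)=b_i(x)g_i(x)$ with $b_i$ rational, and the $g_i$ and their derivatives are algebraically dependent over $\mathbb C(x)$. Then

$$\sum_i\Lambda_i(b_i'/b_i)=R(x+1)-R(x)$$

for a rational function $R$ and linear differential operators $\Lambda_i$ with constant coefficients, not all zero.

In our case $b_i(x)=\prod_{j=0}^{i-1}(ix+j)$. Take the largest $i$ with $\Lambda_i\ne0$. The left side has exactly one pole in $-1/i+\mathbb Z$. The right side has either none or at least two there, a contradiction. $\square$

## 4 Examples

### 4.1 Standard power law priors

It is remarked in [1] that no simple density is available for the total mass of SBP. For irrational $\alpha$, Theorem 3 rules out every differentially algebraic formula, including formulas given piecewise on intervals. For the rational value $\alpha=0.7$ used in the experiments of [1], the least order of an ADE for $f_\alpha$ is nine.

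For irrational $\alpha$, the closure properties of Section 2.2 show that the score, distribution function and quantile function of the positive stable law are differentially transcendental. So is the density of the $\alpha$-diversity of a Pitman–Yor process, which is a power of its argument $s$ times a constant multiple of $f_\alpha(s^{-1/\alpha})$ [18].

### 4.2 Exceptional masses

The exceptional set in Corollary 2 can be nonempty. The Fréchet law with distribution function $\exp(-s^{-\alpha/(1-\alpha)})$ is infinitely divisible [19, 20]. By de Bruijn's Tauberian theorem, its Laplace exponent is asymptotic to a multiple of $\lambda^\alpha$. Its Lévy tail is therefore regularly varying with index $-\alpha$ [17], while $p_1$ is elementary. Hence the analyticity assumption of Theorem 3 cannot be replaced by regular variation.

## 5 Conclusion

We classified the stable densities that satisfy an algebraic differential equation, and carried the obstruction over to power law CRMs. If closed form is understood as differentially algebraic, then at irrational indices the Kingman processes of SP, GGP and SBP are never ideal, whereas their BFRY approximations are. These results concern exact finite formulas. They do not limit numerical approximation or the use of series and integral representations. For rational indices we obtained a necessary condition, and it remains open which Lévy measures then have differentially algebraic transition densities.

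# Supplementary Material

## 1 Proof of Theorem 2(ii)

The Cauchy density is rational and $N(1)=0$. Otherwise write $a=p/q<1$ in lowest terms, so that $n:=q-1=N(\alpha)$. By (2), $sf(s)$ is a constant multiple of

$$g(z)=F(z)-F(\omega z),\qquad|\omega|=1,\quad\omega\ne1,$$

where $z$ is a nonconstant algebraic function of $s$. For $f_\alpha$ we have $\omega^q=1$.

**The linear equation.** Put $t=p^pq^{-q}z^q$, $\vartheta=t\,d/dt$, and

$$A(\vartheta)=\prod_{j=1}^{q-1}(\vartheta-j/q),\qquad B(\vartheta)=\prod_{j=1}^{p-1}(\vartheta+j/p).$$

The ratio of the coefficients of $z^{k+q}$ and $z^k$ in $F$ is $p^pq^{-q}B(k/q)/A(1+k/q)$. Hence

$$\{A(\vartheta)-tB(\vartheta)\}F=A(0).$$

It follows that $f$ is differentially algebraic; if different equations hold on the two half-lines, take their product. It also follows that $f_\alpha$ satisfies a linear equation of order $n$ with polynomial coefficients.

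An analytic solution of an ADE of order $r$ generates, with all its derivatives, a field of transcendence degree at most $r$ over the rational functions. It therefore suffices to show that the differential field $\mathbb C(z)\langle g\rangle$ has transcendence degree at least $n$ over $\mathbb C(z)$.

If $\omega^q=1$, put $y=g$ and $\mathcal H=A(\vartheta)-tB(\vartheta)$. Otherwise put $y=B(\vartheta)F$ and $\mathcal H=A(\vartheta)-tB(\vartheta+1)$, and observe that

$$\{A(\vartheta)-\omega^qtB(\vartheta)\}g=(1-\omega^q)\,ty.$$

In both cases $y\in\mathbb C(z)\langle g\rangle$ is entire and not a polynomial, and $\mathcal Hy$ is constant. This settles $n=1$, so assume $n\ge2$.

**The Galois group.** We use the following results of Katz [12, Chapter 3, in particular Theorem 3.6] for an operator $A(\vartheta)-tB(\vartheta)$ with $A,B$ monic of degrees $n>m$.

1. If $A$ and $B$ have no common root modulo $\mathbb Z$, the operator is irreducible. Its differential module then depends only on the roots modulo $\mathbb Z$.
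2. Suppose also that it is not Kummer induced. This means that there is no common divisor $d\ge2$ of $n$ and $m$ for which both multisets of roots are invariant modulo $\mathbb Z$ under translation by $1/d$. Then the derived group of the identity component of its Galois group is $SL_n$ when $n-m$ is odd. When $n-m$ is even it is $SL_n$, $Sp_n$ or $SO_n$, apart from exceptions with $n-m=6$ and $n\in\{7,8,9\}$.

Our operator has $m=p-1$, and is irreducible because $p$ and $q$ are coprime. Kummer induction would require $d$ to divide both $q$ and $q-1$. The exceptions would require $(p,q)$ to be $(2,8)$, $(3,9)$ or $(4,10)$, none of which is coprime.

If $q-p$ is even, both $p$ and $q$ are odd. By the first result we may replace the second polynomial of $\mathcal H$ by

$$\tilde B(\vartheta)=\prod_{j=1}^{(p-1)/2}(\vartheta^2-j^2/p^2).$$

Since $A(1-\vartheta)=A(\vartheta)$, the operator $t^{-1}A(\vartheta)-\tilde B(\vartheta)$ is formally self-adjoint for $dt/t$, and it has even order. Its Lagrange concomitant is a nondegenerate invariant alternating form, which excludes $SO_n$.

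Passing from $\mathbb C(t)$ to the finite extension $\mathbb C(z)$ does not change the identity component. Thus the Galois group $G$ over $\mathbb C(z)$ contains $SL_n$ or $Sp_n$. It acts transitively on $V\setminus\{0\}$, where $V=\ker\mathcal H$.

**The orbit of $y$.** The Galois group $\tilde G$ of the equation $\mathcal Hu=\mathcal Hy$ acts faithfully on the affine space $y+V$, with linear part $G$. Its translations form a $G$-invariant subspace, so they are either $V$ or $0$.

In the first case the orbit of $y$ is $y+V$. In the second case $\tilde G\cong G$ is reductive, so it fixes a point $y_0$, and then $y_0\in\mathbb C(z)$. Since $y\ne y_0$, the orbit of $y$ is $y_0+(V\setminus\{0\})$.

In either case the orbit has dimension $n$. By the Galois correspondence [11, Chapter 1], this is the transcendence degree of $\mathbb C(z)\langle y\rangle$ over $\mathbb C(z)$. $\square$
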